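# Trading Pick-n-Swaps for Travel: Lattice Rearrangement with an End-Effector that Holds k Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rearrangement of $n$ labeled items on a full cubic lattice of fixed dimension $d$ by a pick-n-swap end-effector that holds $k$ items. When the number of swaps is kept at its minimum, capacity beyond a few items is known to be of little use. We show that a few extra swaps change this, and we quantify the trade-off for uniformly random instances.

For $k=n^{o(1)}$, one polynomial-time plan minimizes both swaps and travel to within $1+o(1)$, and it divides travel by the full factor $k$. For $k\le e^{\sqrt{\ln n}}$ and $n^{2/3}\le E\le n$, the least travel with $n+E$ swaps is $\Theta(n^{1+1/d}\max\{1/k,(kn^{E/n})^{-1/d}\})$.

For $k=n^\alpha$ in the plane, we determine the exponent of the least travel achievable with $(s+o(1))n$ swaps for every $s>1$, provided that $\alpha\le1/4$ or $\alpha\ge1/2$. For the remaining $\alpha$ we determine it outside explicit windows, and we show that the formula fails somewhere in each window. The frontier changes character at $k=\sqrt n$. For $\alpha<1/2$, the exponent decreases continuously in $s$ near $s=1$. For $\alpha\ge1/2$, it is an infinite staircase with steps at $s=2,4/3,6/5,\ldots$.

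## 1 Introduction

A manipulator that sorts a shelf or a tray spends its time on grasping and on moving. Yu [1] captured both costs in the *pick-n-swap* model, where items fill a lattice and the end-effector may exchange the item it carries with the item in a cell. On a random instance, following the cycles of the underlying permutation minimizes both costs in the asymptotic sense.

One direction left open in [1] is an end-effector that holds $k\ge2$ items. Preliminary experiments there suggested that the savings fade quickly with $k$. Gao and Yu [2] explained this for plans with the fewest possible swaps: each cycle must then be handled by a single slot, and three cycles contain most of the items. For general weights on the two costs, they gave a search heuristic.

We ask how much travel each additional swap can save. The difficulty is that the lattice is full. At most $k$ cells are empty at any time, so delivering an item usually means picking up another whose goal is unrelated. For a random fully-labeled instance on $[m]^d$, with $n=m^d$, the following hold with high probability.

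- For $k=n^{o(1)}$, a polynomial-time algorithm uses $(1+o(1))n$ swaps and a $(1+o(1))/k$ fraction of the single-slot travel. It is optimal in the asymptotic sense for all weights at once (Corollary 3.1).

- For $k\le e^{\sqrt{\ln n}}$, we find the least travel up to a constant factor for any number of extra swaps between $n^{2/3}$ and $n$ (Theorem 3.2).

- For $k=n^\alpha$, $d\ge2$ and a fixed real $q\ge2$, a plan with $(\frac q{q-1}+o(1))n$ swaps must travel at least
$$n^{1-o(1)}\Big(\frac n{kR}\Big)^{1/d},\qquad R=\min\Big\{n^{1/q},\ (n/k)^{1/\lceil q/2\rceil},\ k^{d-1}\Big\}.$$
This exponent is attained outside an explicit set of pairs $(\alpha,q)$ (Theorem 4.1). In particular, it is attained if $q$ is an integer, if $\alpha\ge1/2$, or if $d=2$ and $\alpha\le1/4$.

- In the plane, with $k=n^\alpha$ and a polynomial ratio between the weights, we obtain the optimal total time with its leading constant, outside explicit windows and phase boundaries (Corollary 4.1).

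For example, with $d=2$ and $k=\sqrt n$ the frontier is as follows.

| Swaps per item, $s+o(1)$ | $s\ge2$ | $\frac43\le s<2$ | $\frac65\le s<\frac43$ | $\frac87\le s<\frac65$ | $s\to1$ |
|---|---|---|---|---|---|
| Exponent of least travel | $1$ | $9/8$ | $7/6$ | $19/16$ | $\to5/4$ |

**Related work.** The closest studies are [1, 2]. To our knowledge, the trade-off between swaps and travel has not been determined before for any $k\ge2$. Karp's elevator algorithm [3] minimizes travel on a line for any capacity, but does not charge for exchanges. In dial-a-ride routing, Stein [4] analyzes random instances by partitioning the region, and Gupta et al. [5] study the effect of limiting intermediate drops. In those models, delivering an item does not force a pickup. Wang [7] studies head movement for comparison sorting on a grid, where the keys stay in place.

We use several known ideas. Proposition 3.1 adapts the counting argument of Aggarwal and Vitter [6] for permuting in external memory. Our repair routine uses the factorization behind Beneš networks [8] and Rubik tables [9]. We also use Few's tour bound [10] and the hypergraph coloring theorem of Pippenger and Spencer [11] and Kahn [12].

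**Organization.** Sec. 2 defines the problem. Sec. 3 treats small capacities and Sec. 4 treats polynomial capacities. Sec. 5 discusses what remains open.

## 2 Rearrangement with k Slots: Problem Formulation

Each of the $n=m^d$ cells of $[m]^d$ holds one item. An instance is a permutation $\pi$: the item that starts in cell $v$ has goal $\pi(v)$. The *support* of $\pi$ is the set of cells it does not fix, and $n'$ denotes its size.

The end-effector has $k\le n$ *slots*. A pick-n-swap, or *swap* for short, exchanges the contents of one slot and one cell, either of which may be empty. A *plan* is a sequence of swaps that brings every item to its goal, starting and ending at a corner with all slots empty. This is the model of [2], and $k=1$ is that of [1]. A plan with $N$ swaps and Euclidean travel $T$ costs
$$J=c_pN+c_tT .$$
Let $J^*$ be the least cost, and let $T^*(N)$ be the least travel of a plan with at most $N$ swaps. With $W=\sum_v\|v-\pi(v)\|$, every plan satisfies
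$$N\ge n',\qquad T\ge\max\{n'-1,\ W/k\}.\tag{1}$$

A *random instance* is a uniformly random $\pi$, and *whp* means with probability $1-o(1)$ as $n\to\infty$. The expected number of cycles is $O(\ln n)$, so whp there are at most $\ln^2n$ of them, fixed points included. Distinct terms of $W$ have covariance $O(m^2/n)$, so whp $W=(\mu_d+o(1))nm$. Here $\mu_d$ is the mean distance between two random points of the unit cube. Hidden constants may depend on $d$ and on parameters declared fixed, and $\log$ has base two.

Our plans are built from one primitive. The *rotation* of distinct cells $v_1,\ldots,v_L$ swaps an initially empty slot at $v_1,\ldots,v_L,v_1$. With $L+1$ swaps, it advances each item to the next cell in cyclic order. Cycle following rotates each nontrivial cycle, and so uses
$$\Phi(\pi)=n'+\#\{\text{nontrivial cycles}\}$$
swaps. This is the minimum for every $k$ [2].

A *bundle* consists of at most $k$ rotations of equal length on disjoint cells, executed in different slots. Its $i$-th *step* performs the $i$-th swap of each rotation.

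## 3 Rearrangement with Small Capacity

Consider a row of eight cells with the single cycle $1\to7\to2\to8\to1$. Cycle following uses five swaps and travels $24$. With two slots, we can pick at $1$ and $2$, swap at $7$ and $8$, and place at $2$ and $1$. This uses six swaps and travels $14$. The extra swap lets two similar parts of the cycle be followed together. By the pigeonhole principle, a large instance has many similar parts.

### 3.1 Algorithm Description

Choose integers $r\ge1$ and $L\ge4$, and divide the lattice into $r^d$ boxes of side $m/r$. The *pattern* of a sequence of cells is the sequence of their boxes. A *segment* is a sequence of $L$ distinct consecutive cells on a cycle of the current permutation.

> **Algorithm 1: BundleCycles**
>
> 1. Cut each cycle into as many disjoint segments as possible. If some $kL$ segments share a pattern, split them into $k$ groups of $L$. Concatenate each group into one rotation, in the order given by Lemma 3.1, and execute these rotations as a bundle. Repeat until no pattern has $kL$ segments.
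> 2. Group the nontrivial cycles shorter than $L$ by pattern. For each pattern in turn, solve them in bundles of $k$ until fewer than $k$ remain.
> 3. Solve the remaining cycles one at a time.
>
> In each step of a bundle, go to the center of the relevant box, tour the $k$ cells, and return to the center.

### 3.2 Optimality Properties

The order of concatenation matters, because a poor order could create many cycles.

**Lemma 3.1.** *Any $L$ disjoint segments can be concatenated so that their rotation solves at least $L(L-1)$ cells and adds at most one nontrivial cycle.*

*Proof.* Let $X$ be the set of first cells of the segments. In any order, the rotation solves all their other cells. Splice those cells out of the current permutation to obtain a permutation $\pi^\circ$ of the remaining support, with the same number of cycles as before. After the rotation the permutation is $\pi^\circ\sigma$, where the $L$-cycle $\sigma$ on $X$ sends each segment to its predecessor in the concatenation. We may choose $\sigma$ freely.

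Let $\gamma$ be the first-return map of $\pi^\circ$ on $X$, and suppose it has $z$ cycles. Obtain $\sigma$ from $\gamma$ by merging these cycles with $z-1$ transpositions. The first-return map of $\pi^\circ\sigma$ is $\gamma\sigma$, which differs from $\sigma^2$ by $z-1$ transpositions. Since $\sigma^2$ has at most two cycles, $\gamma\sigma$ has at most $z+1$. Cycles that avoid $X$ are unchanged. ∎

Rotations on disjoint cells commute, so the lemma can be applied to the $k$ groups of a bundle in succession.

**Theorem 3.1.** *On every instance, BundleCycles computes in polynomial time a plan with*
$$N\le\Phi(\pi)+\frac n{L-3},\qquad T\le\frac Wk+O(m)\Big(\frac n{kL}+\frac n{rk^{1/d}}+kL^2r^{dL}\Big).$$

*Proof.* Phase 1 makes at most $n/(L(L-1))$ rotations, so the running time is polynomial. Each uses $L^2+1$ swaps and lowers $\Phi$ by at least $L(L-1)-1$, an excess of at most $L+2$. The other phases have no excess. The bound on $N$ follows from $(L+2)(L-3)\le L(L-1)$. In particular, the bundles have $O(n/k)$ steps in total.

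Any $k$ points in a cube of side $b$ have a tour of length $O(k^{1-1/d}b)$, given by the strip method [10]. So the tours inside boxes cost $O(nm/(rk^{1/d}))$.

Between consecutive steps of a bundle, $k$ items move from one box to the next. The distance between the centers is at most the average length of these moves plus $\sqrt d\,m/r$. Only a move from the last cell of a segment can fail to deliver its item, and there are at most $n/(L-1)$ such moves. Hence all moves together have length at most $W+O(nm/L)$. Travel between steps is therefore at most $W/k+O(nm/(kL)+nm/(kr))$.

Phase 1 has $O(n/(kL^2))$ bundles, each reached at cost $O(m)$. In phase 2, bundles with the same pattern start and end at the same center, and there are at most $Lr^{dL}$ patterns. In phase 3, at most $2kL^2r^{dL}$ cells remain on cycles of length at least $L$, and at most $kL^2r^{dL}$ on shorter ones. Each costs $O(m)$. ∎

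**Corollary 3.1.** *Let $k=n^{o(1)}$. Every instance can be solved in polynomial time with $\Phi(\pi)+o(n)$ swaps and travel $W/k+o(nm/k)$. On a random instance, whp this plan is $(1+o(1))$-optimal for all $c_p,c_t$, and*
$$J^*=(1+o(1))\Big(c_pn+c_t\,\frac{\mu_dnm}k\Big).$$

*Proof.* Take $r=\lceil k\ln n\rceil$ and $L=\lfloor\ln n/(2d\ln r)\rfloor$. Then $L\to\infty$, $L\le\ln n$ and $r^{dL}\le\sqrt n$. Apply Theorem 3.1 and compare with (1). ∎

We next bound what a given number of swaps can achieve. By choosing signs and then absolute values, one sees that
$$\#\{z\in\mathbb Z^D:\|z\|_1\le A\}\le2^D\binom{\lfloor A\rfloor+D}{D}\le\big(2e(1+A/D)\big)^D.\tag{2}$$

**Proposition 3.1.** *For $n\le N\le3n$ and any $k$, a random instance whp has $T^*(N)=\Omega\big(n\,(n^{n/N}/k)^{1/d}\big)$.*

*Proof.* A sequence of swaps solves at most one instance. It is determined by its length, its slots and its displacement vectors. By (2), at most $(N+1)k^N(2e(1+T/N))^{dN}$ sequences have at most $N$ swaps and travel at most $T$. If
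$$k\,\big(2e(1+T/N)\big)^d\le(n/2e)^{n/N},$$
this count is at most $(N+1)2^{-n}n!$. So whp the inequality fails for $T=T^*(N)$. By (1), whp $T^*(N)\ge n/2$, and then $1+T^*(N)/N\le3T^*(N)/n$. ∎

**Theorem 3.2.** *Let $k\le e^{\sqrt{\ln n}}$ and $n^{2/3}\le E\le n$. On a random instance, whp*
$$T^*(n+E)=\Theta\Big(nm\cdot\max\Big\{\frac1k,\ \big(k\,n^{E/n}\big)^{-1/d}\Big\}\Big),$$
*and BundleCycles attains this bound.*

*Proof.* Put $u=E/n$. The lower bound follows from (1) and Proposition 3.1, since $1/(1+u)\ge1-u$.

For the upper bound we may assume $u\le d\ln(2k)/\ln n$, because at that value the maximum already equals $1/k$. Thus $u=O(1/\sqrt{\ln n})$. Take
$$L=\lceil1/u\rceil+4,\qquad r=\big\lfloor(n/(k^2L^2))^{1/(dL)}\big\rfloor\ge1 .$$
Then $n/(L-3)\le nu/(1+u)\le E-n^{1/3}/2$. Whp $\Phi(\pi)\le n+\ln^2n$, so the plan respects the budget. Also $kL^2r^{dL}\le n/k$. Finally, $u-5u^2\le1/L\le u$ gives
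$$d\ln r\ge\frac{\ln n-2\ln k-2\ln L}L-O(1)\ge u\ln n-O(1).$$
Theorem 3.1 now gives the claim. ∎

**Remark 1.** In this range, for $d\ge2$ and $k\to\infty$, travel $O(nm/k)$ is achievable exactly when $E\ge((d-1)\ln k-O(1))\,n/\ln n$.

## 4 Rearrangement with Large Capacity

Fix $d\ge2$ and $0<\alpha<1$, and let $k=\lceil n^\alpha\rceil$. We write the number of swaps per item as $s=q/(q-1)$ for a fixed real $q\ge2$, so that one swap in $q$ is extra. Define
$$\rho^*=\min\Big\{\frac1q,\ \frac{1-\alpha}{\lceil q/2\rceil},\ (d-1)\alpha\Big\},\qquad\tau=1+\frac{1-\alpha-\rho^*}d .$$
Call the pair $(\alpha,q)$ *exceptional* in the following two cases.

- **(X1)** For some integer $j\ge1$, it lies in the window $2j+1<q<2j+2$, $\ j/q<\alpha<1/2$. This requires $\alpha>1/4$.
- **(X2)** $2<q<3$ and $\rho^*>1/3$. This requires $d\ge3$ and $\alpha<1/3$.

**Theorem 4.1.** *On a random instance:*

*(a) For every budget $N=(s+o(1))n$, whp $T^*(N)\ge n^{\tau-o(1)}$.*

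*(b) If $(\alpha,q)$ is not exceptional, then for every fixed $\varepsilon>0$, whp $T^*((s+\varepsilon)n)\le n^{\tau+\varepsilon}$.*

**Remark 2.** For $\alpha\ge1/2$ the middle term of $\rho^*$ is always the least, which gives the staircase. For $\alpha<1/2$ and all large $q$, the pair is not exceptional and $\rho^*=1/q$. If $d=2$ or $\alpha\ge1/2$, the exponent at $q=2$ already matches (1), so budgets above $2n$ cannot lower it.

We prove (b) in Secs. 4.1–4.3 and (a) in Sec. 4.4.

### 4.1 Sorting and Repair

We begin with two routines that use a constant number of swaps per item. Their constants depend only on $d$ and $\alpha$.

**Lemma 4.1.** *Any permutation of a subcube whose side $b$ is a power of two can be carried out from inside the subcube with $O(b^d)$ swaps and travel $O(b^{d+1}/k+b^d)$.*

*Proof.* Every permutation of a product $A\times B$ is a composition of three permutations that change only the $A$-, $B$- and $A$-coordinate, respectively [8, 9]. By induction, a permutation of a $D$-fold product is a composition of $2D-1$ permutations that each change one coordinate.

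Let $w=\min\{\log b,\lfloor\log k\rfloor\}$. Split the bits of each lattice coordinate into $O(1)$ groups of at most $w$ bits, and factor the permutation accordingly. Each factor acts within the parts of a partition into $b^d/2^w$ sets of $2^w\le k$ collinear cells. For each set, pick up all its items and then place them, with travel $O(b)$. ∎

**Lemma 4.2.** *An instance with support size $n'\le n/2^d$ can be solved with $O(n')$ swaps and travel $O(n'm/k+n)$.*

*Proof.* Let $U$ be the support. Choose a subcube $Q$ whose side is a power of two, with $n'\le|Q|\le2^dn'$. Pair the cells of $U\setminus Q$ with cells of $Q\setminus U$, preserving order along a Hamiltonian path of the lattice. Exchange the contents of these pairs, $\lfloor k/2\rfloor$ consecutive pairs at a time. Each batch covers two stretches of the path, so the total travel is $O(n+n'm/k)$. The permutation conjugated by this exchange is supported in $Q$. Carry it out by Lemma 4.1, and repeat the exchange. ∎

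### 4.2 The Two-Pass Algorithm

An extra swap parks an item in a cell. This can interrupt the cycles in two places: at the parked item, and at the cell that hosts it. BundleCycles puts these interruptions next to each other. The following algorithm spaces them evenly.

**Parameters.** If $\alpha\ge1/2$, replace $q$ by $2\lceil q/2\rceil$. Otherwise, if $2<q<3$, replace $q$ by $3$. For a pair that is not exceptional, this keeps $\rho^*$ and does not increase $s$. We may therefore assume that $q=2$ or $q\ge3$, and that $\alpha\le j/q$ whenever $2j+1<q<2j+2$.

Fix $0<\rho<\rho^*$ and put $\lambda=n^{(1-\alpha-\rho)/d}$. It suffices to find a plan with at most $(s+\varepsilon)n$ swaps and travel $O(n\lambda)$.

Let $y=\lceil q/2\rceil$ and $x=q-y\ge1$. Let $\Delta=0$ if $q$ is an integer, and $\Delta=1$ otherwise. Then
$$y\rho<1-\alpha,\qquad(x+\Delta+1)\rho<1,\qquad(x+\Delta)\rho<1-\alpha.\tag{3}$$
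The first inequality is immediate. The second holds because $y\ge\Delta+1$ and $q\rho<1$. For the third, we have $x+\Delta\le y$ unless $2j+1<q<2j+2$ for some $j$. In that case $(x+1)\rho=(q-j)\rho<1-j/q\le1-\alpha$.

Define the bit lengths
$$B=\Big\lfloor\frac{\alpha+\rho}d\log n\Big\rfloor,\quad\nu=\lfloor\rho\log n\rfloor,\quad\kappa=\max\{0,2\nu-dB\},\quad p=\lfloor(1-\alpha)\log n\rfloor .$$
Here $\kappa=\max\{0,\rho-\alpha\}\log n+O(1)$, and in the plane $\kappa=0$ for large $n$. By (3) and $\rho<(d-1)\alpha$, for large $n$,
$$\nu\le(d-1)B,\qquad y\nu\le p,\qquad(x+\Delta)\nu+\kappa\le p.\tag{4}$$

**Addresses.** The *address* of a cell $v$ is the concatenation of the $B$-bit numbers $\lfloor(v_i-1)2^B/m\rfloor$ for $i=1,\ldots,d$. It identifies a box of side $\Theta(\lambda)$. Let $\varphi(v)$ consist of its first $\nu$ bits and $\psi(v)$ of its last $\nu$ bits. These have $\kappa$ *shared* bits, which we list first in $\varphi(v)$. In the plane, $\varphi$ and $\psi$ name a horizontal and a vertical strip.

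By (4), the cells with a given value of $\varphi$ form $2^{(d-1)B-\nu}$ axis-parallel tubes of length $m$ and width $O(\lambda)$. Any $k$ of them can be visited, starting from anywhere, with travel
$$O(2^{(d-1)B-\nu}m+k\lambda)=O(k\lambda).\tag{5}$$
The same holds for $\psi$. The $\varphi$-*pattern* of a sequence of cells is the concatenation of their $\varphi$-values, and likewise for $\psi$.

**Independence.** Write each cycle of $\pi$ starting with its largest cell, in some fixed order of the cells, and list the cycles by increasing first cell. This standard bijection gives a uniformly random list of all cells. Except at the ends of cycles, $\pi$ maps each cell to the next one in the list.

Independently of $\pi$, draw $n$ independent uniform addresses. Distribute them among the cells so that as many cells as possible receive their true address, and call the other cells *bad*. Each address belongs to $(1+o(1))n/2^{dB}$ cells and $2^{dB}=o(n)$, so whp only $o(n)$ cells are bad. From now on, $\varphi$ and $\psi$ refer to the drawn addresses. Along the list, these are independent and uniform.

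**Layers.** Fix a large integer $h$. Put $t_a=\lfloor ax\rfloor$ and $x_a=t_a-t_{a-1}\ge1$. Any $i$ consecutive values $x_a$ sum to at most $ix+\Delta$. Cut the list into $h$ disjoint stretches, called *layers*, where layer $a$ has the form
$$G_{a,0},\ H_{a,1},\ G_{a,1},\ \ldots,\ H_{a,2M},\ G_{a,2M}.$$
Each *head* $H_{a,j}$ has $x_a$ cells, and each *tail* $G_{a,j}$ has $y$ cells. A head starts *at* the last cell of the preceding tail, so they share one cell. A tail starts *just after* the preceding head. Take $M$ as large as possible. Then $O(1)$ cells are left over, and
$$2M=\frac n{t_h+h(y-1)}-O(1).\tag{6}$$

**Chains.** For $1\le j\le2M$, the *unit* $(a,j)$ is the triple $(G_{a,j-1},H_{a,j},G_{a,j})$. A *chain* is a choice of one unit $(a,j_a)$ from each layer such that:

- **(C1)** for $a<h$, the tails $G_{a,j_a}$ and $G_{a+1,j_{a+1}-1}$ have the same $\psi$-pattern;
- **(C2)** the $\varphi$-pattern of $H_{1,j_1}\cdots H_{h,j_h}$, followed by the shared bits of the last cell of $G_{h,j_h}$, is a binary word with period $p$.

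> **Algorithm 2: TwoPass**
>
> 1. Choose $(2-o(1))M$ chains, no two with a common unit (Lemma 4.3).
> 2. For each chain, form the *head rotation* $H_{1,j_1}\cdots H_{h,j_h}$. For each $a<h$, draw a link from $G_{a+1,j_{a+1}-1}$ to $G_{a,j_a}$.
> 3. For each path of links from layer $h$ to layer $1$, concatenate its tails into a *tail rotation*.
> 4. Discard all rotations that contain a bad cell.
> 5. Execute the head rotations, bundled by $\varphi$-pattern. Then execute the tail rotations, bundled by $\psi$-pattern.
> 6. Repair what remains by Lemma 4.2.

### 4.3 Analysis of the Two-Pass Algorithm

We use the following theorem [11, 12]. For every $h$ and $\zeta>0$ there is $\delta>0$ with this property: if an $h$-uniform hypergraph has maximum degree at most $D$, and every two vertices lie in at most $\delta D$ common edges, then its edges can be partitioned into at most $(1+\zeta)D$ matchings.

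**Lemma 4.3.** *Whp there are $(2-o(1))M$ chains, no two with a common unit.*

*Proof.* Treat even and odd $j$ separately. Each parity class has $M$ units per layer. These occupy disjoint cells and so are independent. We find $(1-o(1))M$ disjoint chains in one class.

*Step 1: a linear description.* Let $g=y\nu-\kappa$. Record three strings for a unit in layer $a$.

- The keys $K^-$ and $K^+$ are the $\psi$-patterns of its first and second tail, each without the shared bits of its last cell.
- The string $Y$ is the $\varphi$-pattern of its head, followed by the shared bits of the last cell of its second tail.

These consist of distinct address bits. They are therefore independent and uniform, with lengths $g$, $g$ and $x_a\nu+\kappa$.

Let $I_a$ be the integer interval $(t_{a-1}\nu,\ t_a\nu+\kappa]$. Units form a chain exactly when $K^+_a=K^-_{a+1}$ for all $a<h$ and the $Y_a$ are the restrictions to the $I_a$ of one word with period $p$. The overlap of $I_a$ and $I_{a+1}$ enforces (C1) on the bits omitted from the keys. These conditions define a subspace $Z$ over $\mathbb F_2$.

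For $S\subseteq\{1,\ldots,h\}$, let $P_S$ be the probability that uniform strings for the layers in $S$ lie in the projection of $Z$. By (4), $|I_a|\le p$, so $P_S=1$ when $|S|=1$.

*Step 2: every partial chain is plentiful.* Put $\eta=\min\{1-q\rho,\alpha\}>0$. We claim that for nonempty $S$,
$$M^{|S|-1}P_S=\Omega\big(n^{\eta(|S|-1)}\big).\tag{7}$$
Suppose $S$ consists of $c$ maximal intervals. The projection of $Z$ has dimension $g(|S|+c)+\mathrm{rk}(S)$, where $\mathrm{rk}(S)$ counts the residues modulo $p$ met by $\bigcup_{a\in S}I_a$. Hence $\log(M^{|S|}P_S)$ equals $\mathrm{rk}(S)$ plus one term
$$f=i\log M-(i-1)y\nu-X\nu-\kappa$$
for each maximal interval. Here $i$ is its number of layers, and $X\le ix+\Delta$ is the sum of its $x_a$.

We have $\log M=\log n-O(1)$ and $q\nu\le(1-\eta)\log n$. Together with (4), this shows that both $f+p$ and $f+X\nu+\kappa$ are at least
$$(1+(i-1)\eta)\log n-O(1).$$
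For the first interval, use $\mathrm{rk}(S)\ge\min\{p,X\nu+\kappa\}$. For every other interval, $p\le(1-\eta)\log n$ gives $f\ge i\eta\log n-O(1)$. Summing proves (7).

*Step 3: the matching.* Regard the units as vertices and the chains as edges of a hypergraph. Let $P=P_{\{1,\ldots,h\}}$. Every vertex has expected degree $D=M^{h-1}P$.

The fibers of a linear projection have equal size. So two tuples of units that agree exactly in the layers $S$ are both chains with probability $P^2/P_S$. For a vertex $v$ in layer $a$, (7) now gives
$$\mathbb E\deg(v)^2\le D^2\sum_{S\ni a}\frac1{M^{|S|-1}P_S}=(1+o(1))D^2,$$
$$\mathbb E\sum_{u\ne v}\operatorname{codeg}(u,v)^2\le hD^2\sum_{S\ni a,\ |S|\ge2}\frac1{M^{|S|-1}P_S}=o(D^2).$$
The first estimate shows that whp there are $(1+o(1))MD$ edges.

Fix $\zeta>0$ and take $\delta\le\zeta$ as in the cited theorem. Delete every edge containing a vertex of degree above $(1+\delta)D$ or a pair of codegree above $\delta D$. The expected number deleted is at most
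$$\sum_v\frac{(1+\delta)\operatorname{Var}\deg(v)}{\delta^2D}+\sum_{u\ne v}\frac{\mathbb E\operatorname{codeg}(u,v)^2}{\delta D}=o(MD).$$
So whp the remaining edges contain a matching of size at least $(1-o(1))M/(1+\zeta)^2$. Since $\zeta$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.1(b).* Each tail has at most one incoming and one outgoing link, and adjacent layers are joined by $(2-o(1))M$ links. Thus all but $o(n)$ heads and tails belong to rotations. The heads are pairwise disjoint, as are the tails. Rotations have bounded length, so discarding those with bad cells affects only $o(n)$ items.

Apart from $o(n)$ items lost in these ways or at the ends of cycles and layers, the two passes act as follows.

- An item in a head, but not in its last cell, advances to its goal in the first pass. That cell is in no tail, so the item stays there.
- An item in a tail, but not in its last cell, is untouched by the first pass and advances to its goal in the second.
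- For $a<h$, the first pass parks the item from the last cell of $H_{a,j_a}$ in the first cell of $H_{a+1,j_{a+1}}$. This is the last cell of $G_{a+1,j_{a+1}-1}$. The second pass carries the item along the link to the first cell of $G_{a,j_a}$, which is its goal.

The last cell of a tail is covered by these cases as a cell of a head. Only the items from the last cells of heads in layer $h$ remain. Hence at most $2M+o(n)\le n/h+o(n)$ items need repair.

By (6), the two passes use at most
$$2M(t_h+1)+2M(hy+1)\le n+2M(h+2)=(s+O(1/h))n$$
swaps. The repair adds $O(n/h)$. These constants do not depend on $h$, so the total is at most $(s+\varepsilon)n$ for large $h$.

By (C2), the head rotations have at most $2^p$ patterns. By (C1) and (4), the tail rotations have at most $2^{y\nu}\le2^p$ patterns. Since $2^p=O(n/k)$, they fit into $O(n/k)$ bundles. Each bundle has $O(1)$ steps, and each step costs $O(k\lambda)$ by (5). The repair costs $O(nm/k+n)=O(n\lambda)$. The total travel is $O(n\lambda)$. ∎

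### 4.4 The Lower Bound

The middle term of $\rho^*$ arises because a short plan cannot follow a cycle for long without interruption.

Represent each misplaced item by the arc $(v,\pi(v))$. Consider a plan with at most $N$ swaps, and put $E=N-n'$. Let $e_1$ count the misplaced items that are moved more than once. Let $e_2$ count the support cells that are visited, meaning swapped at, more than once. Each swap picks up at most one item and visits one cell, so $e_1,e_2\le E$.

Delete the arcs of these $e_1$ items, and cut the cycles at these $e_2$ cells. At an uncut cell, a single swap delivers the incoming item and picks up the outgoing one. Time thus increases along the remaining arcs, and no cycle survives. We are left with exactly $e_1+e_2$ paths, some possibly without arcs. We call them *runs*. The items of a run are moved consecutively by one slot.

**Lemma 4.4.** *For fixed $j,\delta,C>0$ there is $c>0$ with the following property. Suppose at most $e^{Cn}$ families are given, each consisting of at most $cn^{j+1}$ sets of $j$ arcs. Then whp no family has $\delta n$ pairwise disjoint members contained in a random $\pi$.*

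*Proof.* Let $z=\lceil\delta n\rceil$. There are at most $(ecn^j/\delta)^z$ ways to choose $z$ members of a family. Any $jz$ distinct arcs lie in $\pi$ with probability at most $(e/n)^{jz}$. The union bound is $e^{Cn}(ce^{j+1}/\delta)^z$, which tends to zero for small $c$. ∎

**Lemma 4.5.** *Fix an integer $\ell\ge2$ and $\delta>0$. There is $c>0$ such that, for an integer $\lambda$ with $1\le\lambda\le c\,(n/k)^{(1-1/\ell)/d}$, the following holds whp. In every plan with at most $3n$ swaps and travel at most $n\lambda$, the runs with at least $\ell-1$ arcs contain fewer than $\delta n$ arcs in total.*

*Proof.* Suppose some plan violates this. Its runs contain $\Omega(n)$ arc-disjoint paths with exactly $\ell-1$ arcs. Measure time in swaps. At most $k$ items are held at once, so the durations of all moves sum to at most $3kn$. Hence $\Omega(n)$ of these paths are each executed within time $D$, for some integer $D=\Theta(k)$. Cover time by $O(n/k)$ intervals of length $2D$ that start at multiples of $D$. Each of these paths is executed within one interval.

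Tile the lattice by cubes of side $\lambda$. The *outline* of a plan is the sequence of cubes in which it swaps. The cube indices have total variation $O(n)$, so by (2) there are $e^{O(n)}$ possible outlines.

For each outline, form the family of all paths on $\ell$ cells that lie in the cubes of a single time interval. Its size is
$$O\big((n/k)(k\lambda^d)^\ell\big)=O(c^{d\ell}n^\ell).$$
For small $c$, Lemma 4.4 with $j=\ell-1$ shows that whp no violating plan exists. ∎

*Proof of Theorem 4.1(a).* Proposition 3.1 gives the term $1/q$ of $\rho^*$, and $T\ge W/k$ gives the term $(d-1)\alpha$.

Let $\ell=\lceil q/2\rceil$. If $\ell=1$, the middle term follows from $T\ge n'-1$. If $\ell\ge2$, the runs with at least $\ell-1$ arcs contain at least
$$n'-e_1-(\ell-2)(e_1+e_2)\ge n'-(2\ell-3)E$$
arcs. This is $\Omega(n)$, because $n'=(q-1)E+o(n)$ and $q-1>2\ell-3$. Lemma 4.5 then gives $T=\Omega(n(n/k)^{(1-1/\ell)/d})$. ∎

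### 4.5 Optimal Total Cost in 2D

When travel dominates the cost, we also need its leading constant.

**Lemma 4.6.** *Let $\alpha<1/d$ and fix $\varepsilon>0$. For large $n$, every instance can be solved with $O(n)$ swaps and travel at most $W/k+\varepsilon nm/k$.*

*Proof.* We may assume that $\varepsilon$ is small. Let $b\in[\varepsilon m,2\varepsilon m]$ be a power of two, and cover all but $O(\varepsilon n)$ cells by disjoint cubes of side $b$. Cut a Hamiltonian path of each cube into $\lfloor b^d/k\rfloor$ *pallets* of $k$ consecutive cells. By Lemma 4.1, rearrange each cube so that all but $O(\varepsilon n)$ items overall lie in pallets whose items share a goal cube.

At most $\lfloor b^d/k\rfloor$ such pallets are bound for any one cube. Assign them distinct target pallets there, and extend the assignment to a permutation of all pallets. Follow its cycles, exchanging all $k$ slots with a pallet at travel $O(k)$. Take the cycles in order of their starting cubes. The travel is at most $W/k+O(\varepsilon nm/k+n)$.

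Sort each cube again, and repair the remaining $O(\varepsilon n)$ items by Lemma 4.2. All sorting and repair costs $O(\varepsilon nm/k+n)$ travel. Since $n=o(nm/k)$, rescaling $\varepsilon$ finishes the proof. ∎

**Corollary 4.1.** *Let $d=2$ and $c_p/c_t=n^\beta$ for a fixed $\beta>0$, and put $\rho=1-\alpha-2\beta$. On a random instance, whp:*

1. *If $\rho>\alpha$, then $J^*=(1+o(1))\,c_t\mu_2n^{3/2}/k$.*
2. *If $\rho\le0$, then $J^*=(1+o(1))\,c_pn$.*
3. *Suppose $0<\rho<\alpha$ and $\ell<(1-\alpha)/\rho<\ell+1$ for an integer $\ell$. Unless both $1/4<\alpha<1/2$ and $2\ell-1<1/\rho\le2\ell$,*
$$J^*=(1+o(1))\,c_pn\cdot\max\Big\{\frac1{1-\rho},\ \frac{2\ell}{2\ell-1}\Big\}.$$

*Proof.* In case 1, $\beta<1/2-\alpha$, so the cost of $O(n)$ swaps is negligible. Apply Lemma 4.6 and (1).

For the other cases, note that $c_tn^\tau/(c_pn)=n^{(\rho-\rho^*)/2}$. Case 2 follows from (1) and Theorem 4.1(b) with large integers $q$.

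In case 3, let $q_0=\min\{1/\rho,2\ell\}\ge2$. The claimed constant is $q_0/(q_0-1)$. For $q>q_0$ we have $\rho^*<\rho$, so by Theorem 4.1(a) every plan within that budget costs $\omega(c_pn)$. This gives the lower bound.

If $2\ell<1/\rho$, then $q=2\ell$ has $\rho^*>\rho$, and Theorem 4.1(b) gives the upper bound. Otherwise let $q$ increase to $1/\rho>2$; again $\rho^*>\rho$. Suppose (X1) held for $q$ arbitrarily close to $1/\rho$. Then $2j+1<1/\rho\le2j+2$ and $\alpha>j\rho$, so $j+\frac12<\ell<j+2$. This forces $\ell=j+1$, which is the excluded case. ∎

### 4.6 The Exceptional Windows

Inside window $j$ of (X1), Theorem 4.1(b) still applies with $2j+2$ in place of $q$. This determines the exponent to within $1/(d(2j+1)(2j+2))\le1/24$. The windows cannot simply be dropped from the theorem, because a further obstruction appears there.

**Proposition 4.1.** *Fix an integer $\ell\ge2$, and let $2\ell-\frac12<q<2\ell$ and $\alpha<\frac12$. Put*
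$$\rho'=\max\Big\{\frac{1-\alpha}{\ell+1},\ \frac{3-2\alpha}{4\ell}\Big\}.$$
*Then a random instance whp has $T^*(sn)=\Omega(n^{1+(1-\alpha-\rho')/d})$. Consequently, every window of (X1) contains a pair for which the conclusion of Theorem 4.1(b) is false.*

*Proof.* Let $\theta=2\ell-q<1/2$. Fix a small $\delta>0$ and then a small $c>0$. Suppose a plan has travel at most $n\lambda$, where $\lambda=\lfloor cn^{(1-\alpha-\rho')/d}\rfloor$. By Lemma 4.5 with $\ell+1$, runs with at least $\ell$ arcs contain fewer than $\delta n$ arcs. If $z$ runs have fewer than $\ell-1$ arcs, then
$$(2\ell-1-\theta)E+o(n)=n'\le e_1+(\ell-1)(e_1+e_2)-z+\delta n .$$
Therefore $(E-e_1)+(E-e_2)+z\le\theta E+\delta n+o(n)$.

A *crossing* consists of a misplaced item moved exactly twice and the support cell $w$ where it is parked, subject to two conditions. The cell $w$ is visited exactly twice, and the four runs adjacent to the item's arc and to $w$ each have exactly $\ell-1$ arcs.

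At least $E-2(E-e_1)$ misplaced items are moved exactly twice. Likewise, at least $E-2(E-e_2)$ support cells are visited exactly twice, so at most $2(E-e_2)$ repeat visits occur elsewhere. Each run of the wrong length spoils at most two crossings. Hence there are at least $(1-2\theta)E-5\delta n=\Omega(n)$ crossings.

In a crossing, one slot executes the run before the item, parks the item in $w$, and continues with the run after $w$. One slot, possibly the same, executes the run before $w$, delivers the parked item, and continues with the run after it. Since time increases along both sequences, the four runs are distinct unless a cycle of $\pi$ contains only one run. That exception affects $O(\ln^2n)$ crossings. Each crossing shares runs with at most four others. As in Lemma 4.5, we can thus select $\Omega(n)$ arc-disjoint crossings, each with $4\ell-3$ arcs and moves of total duration $O(k)$.

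Extend the outline by marking the swaps at cells visited exactly twice. There are still $e^{O(n)}$ outlines, and each cube has at most $2\lambda^d$ marked swaps. Given the outline, a selected crossing is specified by $w$, two marked swaps in its cube, and $4\ell-2$ further cells with $O(k\lambda^d)$ choices each. Since $4\ell\rho'\ge3-2\alpha$, the number of candidates is
$$O\big(n\lambda^{2d}(k\lambda^d)^{4\ell-2}\big)=O(c^{4d\ell}n^{4\ell-2}).$$
Lemma 4.4 with $j=4\ell-3$ shows that whp no such plan exists.

Finally, take $\alpha=1-\ell/q$. The pair $(\alpha,q)$ lies in window $\ell-1$, and $\rho'<1/q=\rho^*$. The bound just proved also holds for slightly smaller $q$, and hence for a budget $(s+\varepsilon)n$. ∎

## 5 Conclusions and Discussions

The diminishing returns found in [1, 2] depend on using exactly the minimum number of swaps. For $k=n^{o(1)}$ and large random instances, a vanishing fraction of extra swaps divides travel by $k$. For polynomial $k$, outside the exceptional pairs, the frontier is set by three constraints: the capacity, the number of short plans, and the length of uninterrupted runs. Several questions remain.

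**Exceptional parameters.** We have not found the exact exponent for exceptional pairs, nor in general for $s>2$ when $d\ge3$ and $\alpha<1/2$. Proposition 4.1 suggests that larger configurations of crossings impose further constraints.

**Instances of practical size.** Our results are asymptotic, and the error terms in Corollary 3.1 decay slowly. They do not conflict with the experiments in [1, 2]. For polynomial $k$ we have proved that the plans exist, without analyzing the time needed to find them.

**Partially-labeled items.** Theorem 3.1 applies after any assignment of goals to interchangeable items. The freedom to choose that assignment weakens the counting bounds, and the resulting frontier is open.
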